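# Reducing Discounted Infinite Horizon Optimization to a One-dimensional Hölder Problem: A Short Proof by Randomized Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an infinite sequence of binary decisions with a nonempty closed feasible set. Suppose the cost of each period depends only on the decisions made so far, and grows at most at a geometric rate below the rate of interest. Kiatsupaibul, Smith and Zabinsky proved that minimizing the total discounted cost is then equivalent to minimizing a Hölder function with explicit parameters over an interval. Their function places the strategies on a Cantor set and interpolates linearly across the gaps. We give a shorter proof for the same function and the same parameters. The interpolated value at a point is the expected cost of rounding that point at random to a neighboring feasible strategy, and rounding all points with one threshold preserves their order. One application of Jensen's inequality then gives the Hölder bound on the whole interval, with no separate extension theorem.

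**Keywords** Infinite horizon optimization · Global optimization · Hölder continuous functions · Randomized rounding

## 1 Introduction

An infinite horizon optimization (IHO) problem has infinitely many decision variables, and is usually approached through finite truncations of growing length [2,14]. Kiatsupaibul, Smith and Zabinsky [8], following earlier work in [7], took a different route for discounted problems with finitely many choices per period. Under the assumptions recalled in Section 2, they encode each strategy as a real number, interpolate the cost linearly between the feasible codes, and show that the result is a Hölder function with known parameters. Methods of global optimization such as [4] then apply. A related encoding has since been used in reinforcement learning [13].

The proof in [8] has two stages. The Hölder bound is first established on the set of feasible codes. It is then carried to the interval in three successive cases, according to whether two, one or none of the points being compared are feasible. Each of the last two cases rests on the case before it, and treats the upper and lower bounds through a hypograph and an epigraph. McShane's formula [12] is a quick way to obtain *some* Hölder extension after the first stage, but in general it does not give the piecewise linear function on which the algorithm of [8] operates. Results showing that piecewise linear interpolation preserves Hölder bounds are also known for finite sets of nodes [5,11]. Quoting one of them would only move the second stage elsewhere.

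In this paper we treat all pairs of points by a single estimate. We read a point of the interval as a lottery between its two neighboring feasible strategies, and decide all the lotteries with the same random number. For two given points, both their distance and their difference in cost are then controlled by one random variable: the first period in which the selected strategies disagree.

The encoding, the objective function and the two geometric series estimates (3) and (4) are those of [8]; the estimates are derived again below. Our tools also have precedents. Rounding with a common threshold is standard in integer programming [3]. Averaging over random projections is a known way to extend Lipschitz functions [1,9]. The closest idea is the probabilistic proof, by coupling and concavity, that Bernstein polynomials and similar operators preserve Hölder constants [6,10]. Our contribution is to use that idea to prove the reduction of [8] in one step. None of the cited results is assumed in the proofs.

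## 2 Mathematical Model

A *strategy* is a sequence $s=(s_n)\in\{0,1\}^{\mathbb N}$, where $s_n$ is the decision in period $n=1,2,\ldots$. The feasible strategies form a nonempty set $S$ that is closed in the product topology, and therefore compact. A feasible strategy $s$ incurs the cost $c(s,n)$ in period $n$. At an interest rate $r>0$, its total discounted cost is

$$\tilde c(s)=\sum_{n=1}^{\infty}\frac{c(s,n)}{(1+r)^n}.$$

The two assumptions of [8] are in force throughout.

1. The cost $c(s,n)$ is determined by $s_1,\ldots,s_n$.
2. There are constants $B>0$ and $-1<\gamma<r$ such that $|c(s,n)|\le B(1+\gamma)^n$ for all $s\in S$ and all $n$.

Put $\beta=(1+\gamma)/(1+r)$, so that $0<\beta<1$. The $n$th term of $\tilde c$ depends on finitely many decisions and is at most $B\beta^n$ in absolute value. Hence $\tilde c$ is continuous, and the following problem has an optimal solution.

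**Program 1**

$$\min\ \tilde c(s)\qquad\text{s.t. } s\in S.$$

Our goal is to show that it is equivalent to

**Program 2**

$$\min\ \tilde f(y)\qquad\text{s.t. } y\in[0,1/2],$$

where $\tilde f$, constructed in the next section, satisfies the Hölder condition

$$|\tilde f(y)-\tilde f(z)|\le M|y-z|^{\alpha}\quad\text{for all } y,z\in[0,1/2]. \tag{1}$$

## 3 Construction of the Equivalent Problem and Proof of the Hölder Condition

Encode a strategy $s$ by the number

$$x(s)=\sum_{n=1}^{\infty}\frac{s_n}{3^n}\in[0,1/2]. \tag{2}$$

If two feasible strategies $s$ and $t$ first disagree in period $k$, then their costs agree before period $k$, and their $k$th digits differ by one. Therefore

$$|\tilde c(t)-\tilde c(s)|\le\sum_{n\ge k}2B\beta^n=\frac{2B}{1-\beta}\,\beta^k, \tag{3}$$

$$|x(t)-x(s)|\ge 3^{-k}-\sum_{n>k}3^{-n}=\tfrac12\,3^{-k}. \tag{4}$$

When $s=t$ we put $k=\infty$ and $\beta^k=3^{-k}=0$, so the two bounds remain true.

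The map $x$ is continuous because (2) converges uniformly, and it is one-to-one on $S$ by (4). Thus $Y=x(S)$ is compact, and $f(y)=\tilde c(x^{-1}(y))$ is well defined on $Y$.

For $\min Y\le y\le\max Y$, the *neighbors* of $y$ are

$$y^-=\max\{v\in Y:v\le y\},\qquad y^+=\min\{v\in Y:v\ge y\}.$$

For any other $y\in[0,1/2]$, let both neighbors be the point of $Y$ nearest to $y$. Set $\lambda(y)=(y-y^-)/(y^+-y^-)$ if $y^-<y^+$, and $\lambda(y)=0$ otherwise. The objective function of Program 2 is

$$\tilde f(y)=(1-\lambda(y))\,f(y^-)+\lambda(y)\,f(y^+). \tag{5}$$

This is the piecewise linear extension of $f$ used in [8]. We have continued it by constants to the left and right of $Y$, where the formula in [8] is not defined.

The equivalence of the two programs can be read off from (5).

**Theorem 1** *Under the assumptions of Section 2, Programs 1 and 2 have the same minimum value. A point $y$ is optimal for Program 2 if and only if $x^{-1}(y^-)$ and $x^{-1}(y^+)$ are both optimal for Program 1. In particular, $s\in S$ is optimal if and only if $x(s)$ is optimal.*

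*Proof* By (5), $\tilde f(y)$ is a weighted mean of the costs of these two feasible strategies, and both weights are positive unless the strategies coincide. So $\tilde f(y)\ge\min_S\tilde c$, with equality exactly when both are optimal. At $y=x(s)$ both strategies equal $s$, so equality is attained. □

We now prove the main result. Since $\tilde f=f$ on $Y$, it contains both Theorem 2 and Theorem 3 of [8].

**Theorem 2** *Under the assumptions of Section 2, $\tilde f$ satisfies (1) with $M=4B/(1-\beta)$ for every $\alpha$ with*

$$0<\alpha\le\min\{\log_3(1/\beta),\,1\}.$$

*Proof* As $\tilde f$ is constant on $[0,\min Y]$ and on $[\max Y,1/2]$, we may assume that $\min Y\le y\le z\le\max Y$. Draw one number $U$ uniformly from $[0,1)$, and round every point $w$ of $[\min Y,\max Y]$ to

$$R(w)=\begin{cases}w^+&\text{if } U<\lambda(w),\\ w^-&\text{otherwise.}\end{cases}$$

By the definitions of $\lambda$ and $\tilde f$,

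$$\mathbb E\,R(w)=w,\qquad \mathbb E\,f(R(w))=\tilde f(w). \tag{6}$$

Rounding preserves order, that is, $R(y)\le R(z)$. Indeed, if some $v\in Y$ lies in $[y,z]$, then $R(y)\le v\le R(z)$. If none does, then $y$ and $z$ have the same neighbors and $\lambda(y)\le\lambda(z)$.

Let $k$ be the first period in which the strategies encoded by $R(y)$ and $R(z)$ disagree. Taking expectations in (3) and (4), and using (6) and $R(y)\le R(z)$, we obtain

$$|\tilde f(z)-\tilde f(y)|\le\frac{2B}{1-\beta}\,\mathbb E\,\beta^k,\qquad z-y\ge\tfrac12\,\mathbb E\,3^{-k}.$$

Since $\beta\le3^{-\alpha}$ and $\tau\mapsto\tau^\alpha$ is concave,

$$\mathbb E\,\beta^k\le\mathbb E\big[(3^{-k})^{\alpha}\big]\le\big(\mathbb E\,3^{-k}\big)^{\alpha}\le 2^{\alpha}(z-y)^{\alpha}. \tag{7}$$

As $2^\alpha\le2$, this proves (1). □

The pair $(R(y),R(z))$ takes at most three values, because $\lambda(y)$ and $\lambda(z)$ cut $[0,1)$ into at most three intervals. The expectations are therefore finite weighted means, and Jensen's inequality in (7) needs only the definition of concavity.

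The following example shows that averaging costs nothing in the constant.

*Example 1* Let $S=\{0,1\}^{\mathbb N}$ and $c(s,n)=(2s_1-1)B(1+\gamma)^n$. The strategies $(0,1,1,\ldots)$ and $(1,0,0,\ldots)$ have codes $1/6$ and $1/3$, and costs $-B\beta/(1-\beta)$ and $B\beta/(1-\beta)$. For this instance, any constant in (1) must be at least

$$M_0=\frac{2\cdot6^{\alpha}\beta B}{1-\beta}.$$

Conversely, since $k\ge1$ and $3^\alpha\beta\le1$, the first step of (7) may be replaced by $\beta^k\le3^\alpha\beta\,(3^{-k})^\alpha$. The proof then gives (1) with $M_0$ for every instance, a refinement that is also implicit in the computation in [8]. So, for each $\alpha$ allowed in Theorem 2, $M_0$ is the least constant valid for all instances with the given $B$, $r$ and $\gamma$. It equals $4B/(1-\beta)$ when $\beta=1/3$ and $\alpha=1$.

## 4 Discussion

The same proof gives the version for $p$-valued decisions stated in [8, Section 5]. Let $p\ge2$, let $S$ be a nonempty closed subset of $\{0,\ldots,p-1\}^{\mathbb N}$, and keep Assumptions 1 and 2. The code is now $x(s)=\sum_n s_n(p+1)^{-n}$, which lies in $[0,(p-1)/p]$. Estimate (3) is unchanged, and (4) becomes

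$$|x(t)-x(s)|\ge(p+1)^{-k}-(p-1)\sum_{n>k}(p+1)^{-n}=\frac1p\,(p+1)^{-k}.$$

Neither Theorem 1 nor the rounding uses anything further about the digits. For $0<\alpha\le\min\{\log_{p+1}(1/\beta),1\}$, the chain (7), with $p+1$ in place of $3$, gives $\mathbb E\,\beta^k\le p^\alpha(z-y)^\alpha$. Hence the Hölder condition holds on $[0,(p-1)/p]$ with $M=2pB/(1-\beta)$.

The role of the common threshold is to make $|R(z)-R(y)|$ equal to $R(z)-R(y)$, whose mean is exactly $z-y$. Independent rounding would fail here, since two nearby points in one gap could go to opposite ends of it with substantial probability. With the common threshold, feasible and infeasible points obey the same estimate. This is what removes the three cases of the extension argument in [8] and their separate upper and lower bounds.

## 5 Conclusion

Under the assumptions of [8], we have reproved the reduction of a discounted IHO problem to the minimization of a Hölder function on an interval, keeping the objective function and both Hölder parameters. The objective is the expected cost of a lottery between two feasible strategies. Its minimizers are therefore the lotteries that use only optimal strategies, and its Hölder bound follows from two geometric series and one use of concavity.

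## References

1. Ambrosio, L., Puglisi, D.: Linear extension operators between spaces of Lipschitz maps and optimal transport. arXiv:1609.01450 (2016)
2. Bean, J.C., Smith, R.L.: Conditions for the existence of planning horizons. Mathematics of Operations Research **9**, 391–401 (1984)
3. Bertsimas, D., Teo, C., Vohra, R.: On dependent randomized rounding algorithms. Operations Research Letters **24**, 105–114 (1999)
4. Gourdin, E., Jaumard, B., Ellaia, R.: Global optimization of Hölder functions. Journal of Global Optimization **8**, 323–348 (1996)
5. Hong, R., Kratsios, A.: Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335 (2024)
6. Khan, M.K., Peters, M.A.: Lipschitz constants for some approximation operators of a Lipschitz continuous function. Journal of Approximation Theory **59**, 307–315 (1989)
7. Kiatsupaibul, S.: Markov Chain Monte Carlo Methods for Global Optimization. Ph.D. thesis, University of Michigan (2000)
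8. Kiatsupaibul, S., Smith, R.L., Zabinsky, Z.B.: Solving infinite horizon optimization problems through analysis of a one-dimensional global optimization problem. Journal of Global Optimization (2016). doi:10.1007/s10898-016-0423-7
9. Lee, J.R., Naor, A.: Extending Lipschitz functions via random metric partitions. Inventiones Mathematicae **160**, 59–95 (2005)
10. Lindvall, T.: Bernstein polynomials and the law of large numbers. The Mathematical Scientist **7**, 127–139 (1982)
11. Markevičiūtė, J., Račkauskas, A., Suquet, C.: Functional central limit theorems for sums of nearly nonstationary processes. Lithuanian Mathematical Journal **52**, 282–296 (2012)
12. McShane, E.J.: Extension of range of functions. Bulletin of the American Mathematical Society **40**, 837–842 (1934)
13. Muraleedharan, A.: Beyond dynamic programming. arXiv:2306.15029 (2023)
14. Schochetman, I.E., Smith, R.L.: Infinite horizon optimization. Mathematics of Operations Research **14**, 559–574 (1989)
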